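\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\begin{center}
{\Large\bfseries A Short Proof of Consistency and Asymptotic Normality\\[2mm]
for MIDAS Regressions with Measurement Error}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Kaur, Singh, Jain and Soni (2026) state that their corrected profile estimator for Mixed Data Sampling (MIDAS) regression with measurement error is consistent and asymptotically normal. We give an elementary proof of both properties. It rests on the fact that the corrected sum of squares is quadratic in the lag coefficients and also quadratic in the Gaussian errors. The original statement is false as printed and has to be amended: the lag polynomial parameter must be identified, and the stated covariance matrix is the one for error-free data. We obtain the correct covariance matrix and show why the amendments are needed. The proof uses no second derivatives of the weights, no compactness or stationarity, and no outside limit theorem for dependent data.

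\medskip
\noindent\textbf{Keywords-} MIDAS regression, Measurement error, Corrected score, Gaussian quadratic forms, Sandwich covariance.

\section{INTRODUCTION}

A quarterly economic series is often explained by its own past and by many lags of a monthly indicator. The MIDAS regressions of Ghysels et al.\ (2004, 2007) keep such a model small by letting a few parameters generate all the lag weights. Ghysels and Qian (2019) estimated these models by least squares, profiling over the weight parameters.

Both series may be recorded with Measurement Error (ME), and least squares is then inconsistent in general. Remedies for known ME variances are described by Fuller (1987), and Nakamura (1990) developed the general method of corrected scores. Autoregressions were treated by Staudenmayer and Buonaccorsi (2005), and by Zhang and Yi (2020), who used the limit law of the sample autocovariances of a stationary series. Paul and Nath (2024) studied spatial autoregressions through uniform convergence of a corrected likelihood. Qiu et al.\ (2026) handled dependent regression data with limit theorems for mixing fields. In each of the last three papers, ME adds terms to the limiting covariance matrix.

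The closest work is Kaur et al.\ (2026), who introduced a corrected profile estimator $\hat\gamma_c$ for the autoregressive distributed lag (ADL) version of the MIDAS model. In notation recalled below, their Proposition (1) asserts that $\hat\gamma_c$ is consistent and that
\begin{equation}\label{claim}
\sqrt T(\hat\gamma_c-\gamma)\dto N(0,W_0),\qquad
W_0=\diag\big(\sigma_\epsilon^2(D'\Q D)^{-1},\,2\sigma_\epsilon^4\big).
\end{equation}
Theirs is the only argument we know for this estimator. It combines a Taylor expansion of the score with fourteen probability limits and the blocks of the Hessian. The limit of the Hessian is taken at an intermediate point before consistency is available, and the distribution of the score is not derived.

The statement cannot be proved literally. Formula \eqref{claim} fails whenever ME enters the regression error, and the assumptions allow the weight parameter to be unidentified. We prove the amended statement: consistency and joint asymptotic normality of all the parameters, for the same estimator, with the correct covariance matrix. It reduces to \eqref{claim} when there is no ME.

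The proof has two parts. First, the criterion is an exact quadratic in the unrestricted lag coefficients. Comparing its value at the estimate with its values at two other points gives the rate and then the linear expansion. Second, the score is a quadratic polynomial in a Gaussian vector, so its characteristic function is explicit. These devices are known. The first comparison is the basic inequality of least squares, applied to corrected Gram matrices by Loh and Wainwright (2012). The second is in the tradition of Chernoff (1954) and Pollard (1985); see van der Vaart (1998, Theorem 5.23). Limit theorems for quadratic and linear-quadratic forms are given by de Jong (1987) and Kelejian and Prucha (2001). That convergence in probability of Gaussian polynomials implies convergence of their moments goes back to Schreiber (1969). The little that we need from this literature is proved here.

Section 2 fixes the notation. Section 3 lists the assumptions and describes the corrected score. Section 4 proves the main result, Section 5 compares it with the original statement, and Section 6 concludes. The Appendix contains the Gaussian calculation.

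\section{ADL-MIDAS MODEL}

The series $\xi$ is sampled $m$ times in each period of the series $\Z$. With $J=j^{max}$ high frequency lags, the model is
\begin{equation}\label{model}
\Z_{t+1}=a+\sum_{j=1}^p\rho_j\Z_{t-j+1}+b\sum_{j=0}^{J-1}c(j;\theta)\,\xi_{t-j/m}+\epsilon_{t+1},
\qquad t=p,\dots,T-1 .
\end{equation}
The parameter $\theta$ lies in a subset $\Theta$ of a Euclidean space. As in Kaur et al.\ (2026), the entries of $C(\theta)=(c(0;\theta),\dots,c(J-1;\theta))'$ sum to one for every $\theta$. Put $n=T-p$ and
\[
\beta=(a,\rho_1,\dots,\rho_p,b)',\qquad \eta=(\beta',\theta')',\qquad \gamma=(\eta',\sigma_\epsilon^2)'.
\]
These symbols denote true values, and a bar marks a trial value. Define
\[
H(\theta)=\begin{pmatrix}I_{p+1}&0\\0&C(\theta)\end{pmatrix},\qquad
\phi(\eta)=H(\theta)\beta,\qquad \beta_M=\phi(\eta).
\]
Then \eqref{model} reads $\Z_{t+1}=\psi_t'\beta_M+\epsilon_{t+1}$, where
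\[
\psi_t=(1,\Z_t,\dots,\Z_{t-p+1},\xi_t,\xi_{t-1/m},\dots,\xi_{t-(J-1)/m})'.
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\succeq$ for the positive semidefinite order.

\section{EFFECT OF MEASUREMENT ERROR ON THE SCORE}

\subsection*{ADL-MIDAS ME Model}

The data are $y_t=\Z_t+u_t$ and $x_t=\xi_t+v_t$. Thus the observed regressor is $X_t=\psi_t+V_t$, where
\[
V_t=(0,u_t,\dots,u_{t-p+1},v_t,\dots,v_{t-(J-1)/m})',
\]
and
\begin{equation}\label{memodel}
y_{t+1}=X_t'\beta_M+\tau_t,\qquad \tau_t=\epsilon_{t+1}+u_{t+1}-V_t'\beta_M .
\end{equation}
Let $Y,\tau,\Psi,V,X$ have rows $y_{t+1},\tau_t,\psi_t',V_t',X_t'$, for $t=p,\dots,T-1$.

\subsection*{Assumptions}

\begin{enumerate}[label=(\roman*)]
\item The sequences $\epsilon$, $u$, $v$ are each iid centred normal. Their variances are $\sigma_\epsilon^2>0$ and the known numbers $\sigma_u^2,\sigma_v^2\ge0$.
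\item The three sequences and the \emph{design} $(\xi,\Z_1,\dots,\Z_p)$ are mutually independent.
\item $\Psi'\Psi/T\pto\Q$, a nonrandom positive definite matrix.
\item $C$ is differentiable at $\theta$. The Jacobian of $\phi$ at $\eta$ is denoted by $D$.
\end{enumerate}
These are the four assumptions of Kaur et al.\ (2026), with the exogeneity of $\xi$ and the role of the initial values made explicit in (ii). Conclusions that involve the estimator of $\theta$ use one or both of the following conditions.
\begin{itemize}
\item[(I)] $b\ne0$, and $C(\theta_k)\to C(\theta)$ with $\theta_k\in\Theta$ implies $\theta_k\to\theta$.
\item[(R)] $\theta$ is interior to $\Theta$, and $G=D'\Q D$ is invertible.
\end{itemize}
Invertibility of $G$ is already presupposed by \eqref{claim}.

Throughout, we treat the design as fixed, and expectations are conditional on it. This loses nothing. Any sequence of sample sizes has a subsequence along which the finitely many convergences in probability that we assume hold almost surely. By Fubini's theorem they then hold for almost every fixed design. Our arguments apply along any subsequence, and dominated convergence removes the conditioning from the conclusions.

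\subsection*{Corrected Score}

Let $\Sigma=EV_tV_t'=\diag(0,\sigma_u^2I_p,\sigma_v^2I_J)$ and $R_t=(X_t',\tau_t)'$. Solving \eqref{model} recursively shows that $\Z_t$ is a constant plus a linear combination of $\epsilon_{p+1},\dots,\epsilon_t$, in which the coefficient of $\epsilon_k$ depends only on $t-k$. Hence the $R_t$ are jointly Gaussian, and the moments
\[
r_h=E\tau_t\tau_{t+h},\qquad \kappa_h=ER_t\tau_{t+h}
\]
do not depend on $t$. If $h>q=\max\{p,\lfloor (J-1)/m\rfloor\}$, then $R_t$ and $\tau_{t+h}$ have no error in common, so $r_h=0$ and $\kappa_h=0$. Since $\psi_t$ is independent of $\tau_t$,
\begin{equation}\label{r0}
EX_t\tau_t=-\Sigma\beta_M,\qquad r_0=\sigma_\epsilon^2+\sigma_u^2+\beta_M'\Sigma\beta_M .
\end{equation}
Define the corrected Gram matrix and the corrected score by
\begin{equation}\label{score}
A=\frac{X'X-n\Sigma}{T},\qquad
s=\begin{pmatrix}g\\ g_0\end{pmatrix}
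=\frac1T\begin{pmatrix}X'\tau+n\Sigma\beta_M\\ \tau'\tau-nr_0\end{pmatrix}
=\frac1T\sum_t(R_t\tau_t-ER_t\tau_t).
\end{equation}
Finally, put
\[
\Omega_T=\Cov(\sqrt T s),\qquad
\Omega_0=\diag(\sigma_\epsilon^2\Q,\,2\sigma_\epsilon^4),\qquad
\Gamma_{T,h}=\frac1T\sum_tER_tR_{t+h}',
\]
where sums run over those $t$ for which all indices lie in $\{p,\dots,T-1\}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:score}
Under Assumptions (i)--(iii), the following hold.
\begin{enumerate}[label=(\alph*)]
\item $A\pto\Q$.
\item $\Omega_T$ is bounded and, for $n>q$,
\begin{equation}\label{omega}
\Omega_T=\sum_{|h|\le q}\Big(r_h\Gamma_{T,h}+\frac{n-|h|}{T}\,\kappa_h\kappa_{-h}'\Big).
\end{equation}
Moreover $\Omega_T\succeq\Omega_0+o(1)$, with equality if $\sigma_u=\sigma_v=0$.
\item $\sqrt T s\dto N(0,\Omega)$ along any subsequence on which $\Omega_T$ tends to a limit $\Omega$.
\item $\Omega_T$ has a nonrandom limit if
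\begin{equation}\label{lag}
\frac1T\sum_t\psi_t\psi_{t+h}'\ \text{ has a nonrandom probability limit for } h=1,\dots,q .
\end{equation}
\end{enumerate}
\end{lemma}

\section{ESTIMATION OF THE ADL-MIDAS ME MODEL}

\subsection*{Corrected Profile Estimator}

For a coefficient vector $\alpha$, the corrected mean square is
\[
S(\alpha)=\frac1T\Big\{|Y-X\alpha|^2-n(\sigma_u^2+\alpha'\Sigma\alpha)\Big\}.
\]
By Lemma \ref{lem:score}(a), $A$ is positive definite with probability tending to one, and we work on that event. Write $\bar H=H(\bar\theta)$ and $\hat H=H(\hat\theta_c)$. The estimator $\hat\gamma_c=(\hat\beta_c',\hat\theta_c',\hat\sigma_{\epsilon c}^2)'$ of Kaur et al.\ (2026, equations (4.3)--(4.7)) is
\begin{subequations}\label{est}
\begin{align}
\hat\theta_c&=\arg\max_{\bar\theta\in\Theta}P(\bar\theta),\qquad
P(\bar\theta)=Y'X\bar H(T\bar H'A\bar H)^{-1}\bar H'X'Y,\\
\hat\beta_c&=(T\hat H'A\hat H)^{-1}\hat H'X'Y,\\
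\hat\sigma_{\epsilon c}^2&=S(\hat H\hat\beta_c).
\end{align}
\end{subequations}
We allow any measurable $\hat\theta_c$ with $P(\hat\theta_c)\ge\sup P-o_p(1)$, so the supremum need not be attained.

Every $\bar H$ has full column rank. Thus $S(\bar H\bar\beta)$ is a strictly convex quadratic in $\bar\beta$, with minimum $\{Y'Y-n\sigma_u^2-P(\bar\theta)\}/T$. When $\bar\theta=\hat\theta_c$, this minimum is attained at $\hat\beta_c$. Therefore $\hat\eta=(\hat\beta_c',\hat\theta_c')'$ satisfies
\begin{equation}\label{min}
\hat\sigma_{\epsilon c}^2=S(\phi(\hat\eta))\le\inf_{\bar\eta}S(\phi(\bar\eta))+o_p(T^{-1}).
\end{equation}

\subsection*{Large Sample Properties}

Substituting $Y=X\beta_M+\tau$ in $S$ gives the exact identity
\begin{equation}\label{identity}
S(\beta_M+d)=\frac nT\sigma_\epsilon^2+g_0-2g'd+d'Ad .
\end{equation}
Both $g$ and $g_0$ are $O_p(T^{-1/2})$, since $Es=0$ and $\Omega_T$ is bounded.

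\medskip
\noindent\emph{First comparison.} Take $\bar\eta=\eta$ in \eqref{min}, and put $\hat d=\phi(\hat\eta)-\beta_M$. By \eqref{identity},
\[
\lambda_{\min}(A)\,|\hat d|^2\le2|g|\,|\hat d|+o_p(T^{-1}).
\]
As $\lambda_{\min}(A)\pto\lambda_{\min}(\Q)>0$, we get $\hat d=O_p(T^{-1/2})$. Using \eqref{identity} once more,
\begin{equation}\label{sigma}
\hat\sigma_{\epsilon c}^2-\sigma_\epsilon^2=g_0+O_p(T^{-1}).
\end{equation}
The weights sum to one, so $\hat\beta_c-\beta$ consists of the first $p+1$ coordinates of $\hat d$ and the sum of the others. Hence $\hat\beta_c\pto\beta$. The last $J$ coordinates of $\hat d$ are $\hat b\,C(\hat\theta_c)-b\,C(\theta)$. Under (I) it follows that $C(\hat\theta_c)\pto C(\theta)$, and so $\hat\theta_c\pto\theta$.

\medskip
\noindent\emph{Second comparison.} Assume (I) and (R), and put
\[
\hat\delta=\hat\eta-\eta,\qquad \delta^*=G^{-1}D'g=O_p(T^{-1/2}).
\]
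Consistency and (iv) give $\hat d=D\hat\delta+o_p(|\hat\delta|)$. Since $D$ has full column rank, $\hat\delta=O_p(T^{-1/2})$. With probability tending to one, $\eta+\delta^*$ lies in the parameter space. For $\delta=\hat\delta$ and for $\delta=\delta^*$ we have $\phi(\eta+\delta)=\beta_M+D\delta+o_p(T^{-1/2})$, so \eqref{identity} yields
\begin{align*}
S(\phi(\eta+\delta))-S(\beta_M)&=-2g'D\delta+\delta'G\delta+o_p(T^{-1})\\
&=(\delta-\delta^*)'G(\delta-\delta^*)-\delta^{*\prime}G\delta^*+o_p(T^{-1}).
\end{align*}
Now take $\bar\eta=\eta+\delta^*$ in \eqref{min}. This gives $(\hat\delta-\delta^*)'G(\hat\delta-\delta^*)\le o_p(T^{-1})$, that is, $\hat\delta=\delta^*+o_p(T^{-1/2})$. Together with \eqref{sigma},
\begin{equation}\label{linear}
\sqrt T(\hat\gamma_c-\gamma)=K\sqrt T s+o_p(1),\qquad
K=\begin{pmatrix}(D'\Q D)^{-1}D'&0\\0&1\end{pmatrix}.
\end{equation}
We have arrived at the main result.

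\begin{proposition}\label{main}
Let Assumptions (i)--(iv) hold.
\begin{enumerate}[label=(\roman*)]
\item The estimators $\hat\beta_c$ and $\hat\sigma_{\epsilon c}^2$ are consistent, and
\begin{equation}\label{sigmalaw}
\sqrt T(\hat\sigma_{\epsilon c}^2-\sigma_\epsilon^2)\dto N\Big(0,\;2\sum_{|h|\le q}r_h^2\Big).
\end{equation}
Under (I), the whole vector $\hat\gamma_c$ is consistent.
\item Under (I) and (R), with $W_T=K\Omega_TK'$ and $\Omega_T$ given by \eqref{omega},
\[
W_T^{-1/2}\sqrt T(\hat\gamma_c-\gamma)\dto N(0,I).
\]
\item Under (I), (R) and \eqref{lag}, the limit $\Omega=\lim\Omega_T$ exists and
\[
\sqrt T(\hat\gamma_c-\gamma)\dto N(0,K\Omega K').
\]
If $\sigma_u=\sigma_v=0$, this holds without assuming \eqref{lag}, and $K\Omega K'=W_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consistency came from the first comparison. By Lemma \ref{lem:score}(b) and (c), every subsequence has a further subsequence along which $\Omega_T\to\Omega\succeq\Omega_0$ and $\sqrt Ts\dto N(0,\Omega)$. By \eqref{omega}, the last diagonal entry of any such $\Omega$ is $2\sum_{|h|\le q}r_h^2$. Hence \eqref{sigma} gives \eqref{sigmalaw}.

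Under (I) and (R), along the same subsequence, \eqref{linear} gives $\sqrt T(\hat\gamma_c-\gamma)\dto N(0,K\Omega K')$. Also $W_T\to K\Omega K'\succeq K\Omega_0K'=W_0$, which is positive definite. This proves (ii). In (iii), $\Omega_T$ converges along the full sequence, by Lemma \ref{lem:score}(d) or, when there is no ME, by Lemma \ref{lem:score}(b).
\end{proof}

\section{COMPARISON WITH THE ORIGINAL STATEMENT}

The remarks of this section explain the amendments. They play no part in the proof.

\subsection*{Covariance Matrix}

If $\sigma_u>0$ or $b\sigma_v\ne0$, then $r_0>\sigma_\epsilon^2$ by \eqref{r0}. The variance in \eqref{sigmalaw} is then at least $2r_0^2>2\sigma_\epsilon^4$, so \eqref{claim} is false in every such model.

For example, take the values $\rho_1=0.3$, $\rho_2=0.2$ and $\sigma_u^2=0.5$ from the simulations of Kaur et al.\ (2026), and let $\sigma_\epsilon^2=1$. Then $r_0\ge1.565$. A nominal 95\% interval for $\sigma_\epsilon^2$ based on \eqref{claim} has limiting coverage below 80\%.

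The block for $\eta$ is affected too. By \eqref{linear}, the first coordinate of $\sqrt T\,G(\hat\eta-\eta)$ is $T^{-1/2}\sum_t\tau_t+o_p(1)$. Its limiting variance is
\[
\sigma_\epsilon^2+\sigma_u^2\Big(1-\sum_{j=1}^p\rho_j\Big)^2
+b^2\sigma_v^2\sum_{i=0}^{m-1}\Big(\sum_{j\equiv i\ (\mathrm{mod}\ m)}c(j;\theta)\Big)^2,
\]
whereas \eqref{claim} would make it $\sigma_\epsilon^2G_{11}=\sigma_\epsilon^2$.

\subsection*{Identification}

Assumptions (i)--(iv) allow $b=0$, and they allow two values of $\theta$ to give the same weights. In either case different values of $\theta$ produce the same distribution of the data, and no estimator can be consistent at all of them.

Conditions (I) and (R) cover the Beta weights $c(j;\theta)\propto(1-j/J)^{\theta-1}$ used by Kaur et al.\ (2026), on the whole range $\Theta=(1,\infty)$, when $b\ne0$ and $J\ge2$. Indeed, $c(1;\theta)/c(0;\theta)=(1-1/J)^{\theta-1}$. This gives (I), and it shows that the derivative $\dot C$ is nonzero. The entries of $\dot C$ sum to zero and those of $C$ sum to one. Hence $C$ and $b\dot C$ are linearly independent, and $D$ has full column rank.

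\subsection*{Existence of a Fixed Limit}

Without \eqref{lag}, the matrix $W_T$ cannot in general be replaced by any fixed matrix. Take $m=2$, $J=3$, $p=1$, $a=\rho_1=0$, $b=1$ and $\sigma_v>0$. Let $C(\theta)=(\theta_1,\theta_2,1-\theta_1-\theta_2)'$ on $\Theta=\mathbb R^2$, with all true weights equal to $1/3$. On the half-integer grid put
\[
\xi_t=\zeta_t+\omega_t\zeta_{t-3},
\]
where the $\zeta_t$ are iid standard normal. The nonrandom signs $\omega_t$ are constant on blocks that grow so fast that $\bar\omega_T=T^{-1}\sum_{t=1}^T\omega_t$ has both $1$ and $-1$ as limit points.

The matrix $\Psi'\Psi$ involves products of values of $\xi$ at most two periods apart, and the means of these products do not depend on the signs. So (iii) holds, as do (I) and (R), and $K$ is square and invertible. On the other hand, $r_1=\sigma_v^2/9$ and $T^{-1}\sum_t\Z_t\xi_{t+1}=\bar\omega_T/3+o_p(1)$. By \eqref{omega}, the entry of $\Omega_T$ belonging to the regressors $y_t$ and $x_t$ is a constant plus $\sigma_v^2\bar\omega_T/27+o_p(1)$. Thus $\sqrt T(\hat\gamma_c-\gamma)$ has different normal limits along two subsequences.

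\section{CONCLUSIONS}

The large sample theory of the corrected profile estimator follows from the identity \eqref{identity} and one Gaussian integral. The regression coefficients and the error variance are estimated consistently whether or not the weight parameter is identified. When it is identified and regular, the full estimator is asymptotically normal with the sandwich covariance $K\Omega_TK'$. The matrix $W_0$ is an asymptotic lower bound for this covariance and is attained for error-free data. It should not be used for standard errors when ME is present.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics}, 25:573--578.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields}, 75:261--277.
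\item Fuller, W. A. (1987). \emph{Measurement Error Models}. Wiley.
\item Ghysels, E. and Qian, H. (2019). Estimating MIDAS regressions via OLS with polynomial parameter profiling. \emph{Econometrics and Statistics}, 9:1--16.
\item Ghysels, E., Santa-Clara, P., and Valkanov, R. (2004). The MIDAS touch: Mixed data sampling regression models. CIRANO Working Paper 2004s-20.
\item Ghysels, E., Sinko, A., and Valkanov, R. (2007). MIDAS regressions: Further results and new directions. \emph{Econometric Reviews}, 26:53--90.
\item Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika}, 12:134--139.
\item Kaur, S., Singh, S., Jain, K., and Soni, P. (2026). Estimation of MIDAS regressions with errors-in-the-variables. arXiv:2604.23469.
\item Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. \emph{Journal of Econometrics}, 104:219--257.
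\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Annals of Statistics}, 40:1637--1664.
\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. \emph{Biometrika}, 77:127--137.
\item Paul, S. and Nath, S. (2024). Spatial autoregressive model with measurement error in covariates. arXiv:2402.04593.
\item Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory}, 1:295--313.
\item Qiu, J., Chen, H., and Chen, S. X. (2026). Errors-in-variables regression with estimated cross-observation covariance matrix: To prewhiten or not? arXiv:2601.01351.
\item Schreiber, M. (1969). Fermeture en probabilit\'e de certains sous-espaces d'un espace $L^2$. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 14:36--48.
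\item Staudenmayer, J. and Buonaccorsi, J. P. (2005). Measurement error in linear autoregressive models. \emph{Journal of the American Statistical Association}, 100:841--852.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zhang, Q. and Yi, G. Y. (2020). Sensitivity analysis of error-contaminated time series data under autoregressive models with application of COVID-19 data. arXiv:2008.05649.
\end{list}

\section*{Appendix}

\subsection*{Gaussian Quadratic Polynomials}

\begin{lemma}\label{lem:gauss}
Let $F=f_0+\ell'e+e'Be$, where $e$ is a standard normal vector and $B$ is symmetric, and let $\nu=\Var F$. The coefficients and the dimension may depend on $T$.
\begin{enumerate}[label=(\alph*)]
\item If $F$ tends in probability to a constant $f$, then $EF\to f$ and $\|B\|\to0$.
\item If $\nu$ is bounded and $\|B\|\to0$, then $E\exp\{i(F-EF)\}-\exp(-\nu/2)\to0$.
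\end{enumerate}
\end{lemma}

\begin{proof}
After a rotation of $e$, we may take $B=\diag(\lambda_j)$. Then
\[
F-EF=\sum_j\{\lambda_j(e_j^2-1)+\ell_je_j\},\qquad
\nu=\sum_j(2\lambda_j^2+\ell_j^2)\ge2\|B\|^2 .
\]
The summands are independent, and the characteristic function of the $j$th one at the point $1$ is the Gaussian integral
\[
(1-2i\lambda_j)^{-1/2}\exp\Big\{-i\lambda_j-\frac{\ell_j^2}{2(1-2i\lambda_j)}\Big\}.
\]
Therefore $E\exp\{i(F-EF)\}=\exp(-\Lambda)$, where
\[
\Lambda=\sum_j\Big\{\lambda_j^2\int_0^1\frac{2z\,dz}{1-2iz\lambda_j}+\frac{\ell_j^2}{2}\cdot\frac1{1-2i\lambda_j}\Big\}.
\]
So $\Lambda$ is $\nu/2$ times a weighted average of numbers $1/(1-ix)$ with $x$ real and $|x|\le2\|B\|$. Each of these numbers is within $2\|B\|$ of $1$, which proves (b). Each has real part $1/(1+x^2)\ge1/(1+2\nu)$, so
\[
|E\exp(iF)|\le\exp\{-\nu/(2+4\nu)\}.
\]
In (a) the left side tends to $1$. This forces $\nu\to0$, and both conclusions follow.
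\end{proof}

\subsection*{Probability Limits}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Collect the standardized errors in a standard normal vector $e$. All the variables in \eqref{model} and \eqref{memodel} are affine in $e$, so Lemma \ref{lem:gauss} applies to their sample second moments. In particular, (iii) gives $E\Psi'\Psi/T\to\Q$.

\medskip
(a) Each column of $V$ has iid centred entries and is independent of $\Psi$. Hence every entry of $\Psi'V/T$ has second moment $O(T^{-1})$. The $V_t$ are identically distributed Gaussian vectors, independent when more than $q$ periods apart, so $V'V/T\pto\Sigma$ by Chebyshev's inequality. As $X=\Psi+V$, we get $A\pto\Q$.

\medskip
(b) For centred jointly normal variables, third moments vanish and
\[
Ez_1z_2z_3z_4=Ez_1z_2\,Ez_3z_4+Ez_1z_3\,Ez_2z_4+Ez_1z_4\,Ez_2z_3
\]
(Isserlis, 1918). Since $E\tau_t=0$, this gives
\[
\Cov(R_t\tau_t,\,R_{t+h}\tau_{t+h})=r_h\,ER_tR_{t+h}'+\kappa_h\kappa_{-h}' .
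\]
The right side vanishes for $|h|>q$, and summation proves \eqref{omega}. Since $\sum_tE|R_t|^2=O(T)$, the Cauchy--Schwarz inequality bounds each $\Gamma_{T,h}$, and hence $\Omega_T$.

Averaging over $u$ and $v$ can only reduce a covariance matrix, and
\[
E(s\mid\epsilon)=\frac1T\sum_t\begin{pmatrix}\psi_t\epsilon_{t+1}\\ \epsilon_{t+1}^2-\sigma_\epsilon^2\end{pmatrix}.
\]
These summands are uncorrelated, because $\epsilon_{t+1}$ is independent of the past. Hence
\[
\Omega_T\succeq\diag\big(\sigma_\epsilon^2E\Psi'\Psi/T,\;2\sigma_\epsilon^4n/T\big)\to\Omega_0 .
\]
If there is no ME, then $s=E(s\mid\epsilon)$ and equality holds.

\medskip
(c) Write a column of $\Psi$ as $\mu_0+M_0e$. The corresponding diagonal entry of $\Psi'\Psi/T$ has quadratic part $e'M_0'M_0e/T$. By (iii) and Lemma \ref{lem:gauss}(a), $\|M_0\|=o(\sqrt T)$. The vectors $(\epsilon_{t+1})_t$ and $(u_{t+1})_t$ and the columns of $V$ each have iid entries, so their coefficient matrices with respect to $e$ have bounded norm. Consequently, for any fixed vector $w$,
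\[
(w'R_t)_t=\mu+Me,\qquad \tau=Ne,\qquad \|M\|=o(\sqrt T),\qquad \|N\|=O(1).
\]
By \eqref{score}, $F=\sqrt T\,w's$ is $T^{-1/2}(\mu+Me)'Ne$ minus its mean. Its variance is $w'\Omega_Tw$, and the matrix of its quadratic part has norm at most $\|M\|\,\|N\|/\sqrt T\to0$. Along a subsequence on which $\Omega_T\to\Omega$, Lemma \ref{lem:gauss}(b) gives
\[
E\exp(i\sqrt T\,w's)\to\exp(-w'\Omega w/2)\qquad\text{for every } w .
\]
L\'evy's continuity theorem now proves (c).

\medskip
(d) The matrices $ER_tR_{t+h}'$ and $\diag(E\psi_t\psi_{t+h}',0)$ differ by a matrix built from $EV_tV_{t+h}'$ and $\kappa_{\pm h}$, which depends neither on $t$ nor on the design. By (iii), \eqref{lag} and Lemma \ref{lem:gauss}(a), $\Gamma_{T,h}$ therefore has a nonrandom limit for $0\le h\le q$. Since $\Gamma_{T,-h}=\Gamma_{T,h}'$, the claim follows from \eqref{omega}.
\end{proof}

\end{document}
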